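# Random Link Weights Destabilize Robust Gradient Tracking: Moment and Stepsize Limits for R-Push-Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees of the robust gradient tracking method R-Push-Pull extend beyond a fixed network. The link weights of a strongly connected directed graph undergo bounded, nondegenerate i.i.d. fluctuations of amplitude $\delta$ that preserve strong connectivity. The costs are smooth and strongly convex with no common minimizer, and additive noise is bounded or absent. In this setting noiseless Push-Pull converges linearly for small stepsizes. For R-Push-Pull we show that, under every choice of constant parameters, the expected error tends to infinity and the mean-square error grows exponentially. The moment order one is sharp: any given lower moment stays bounded if the stepsize $\alpha$ is small but exceeds a large multiple of $\delta^4$. When the gradients are linear up to a bounded term, such a *lower* bound on the stepsize is necessary. For fixed $\delta$, every sufficiently small stepsize then gives almost sure divergence at exponential rate $\Theta(\alpha^{2/3})$, and as $\delta\to0$ the transition occurs at $\alpha=\Theta(\delta^4)$. For scalar problems of this type we determine both leading constants.

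## I. Introduction

Suppose that $n\ge2$ agents, linked by a directed network, wish to solve

$$\min_{x\in\mathbb R^p}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where $f_i$ is private to agent $i$. For smooth and strongly convex costs, the Push-Pull/AB method [2], [3] solves (1) at a linear rate. It does so even when the weights change at every step [4], [5]. Its weakness is that additive communication noise accumulates in its gradient tracker.

Pu [1] removed this weakness by having the agents exchange cumulative gradients. The resulting method, R-Push-Pull, converges linearly without noise and has bounded mean-square error with noise, for every sufficiently small stepsize. Cumulative tracking also underlies later methods that use decaying gains to reach the exact solution [6]–[8].

All of these guarantees concern fixed weights. On a fixed network, noiseless R-Push-Pull is Push-Pull in different variables, so one might expect it to tolerate changing weights as well. Indeed, [1] proposes applying the technique to Push-DIGing [9], a method designed for time-varying graphs.

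The closest earlier observation that we know is due to Ridgley, Freeman and Lynch [10, Remark 6]. They note that the fixed points of known self-healing methods depend on the graph, so that each change of graph causes a transient. This suggests that small fluctuations should cost only a small steady-state error. We show that for R-Push-Pull the transients reinforce one another, and that reducing the stepsize can turn rare excursions into almost sure divergence.

Our work is also related to the literature on multiplicative noise. Heavy tails of random linear recursions go back to Kesten [11]. Wang and Elia [12] found mean-square instability and heavy tails in averaging networks with fading, delays and noise. The diffusion that appears in our analysis is a noisy damped oscillator. Its $2/3$ scaling law is due to Pinsky and Wihstutz [13], its Lyapunov exponent was computed by Imkeller and Lederer [14], and the sign change of that exponent was located by Engel, Lamb and Rasmussen [15]. We use these results and prove that the oscillator governs R-Push-Pull.

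### A. Main Contribution

We consider constant parameters, strongly connected networks with nondegenerate i.i.d. weight fluctuations of amplitude $\delta$, costs without a common minimizer, and bounded (possibly zero) additive noise. These are Assumptions 1–3 below.

First, the mean-square guarantee of [1] fails for every $\delta>0$ and every tuning. Even the expected error tends to infinity (Theorem 1).

Second, we identify what survives. For each $q\in(0,1)$, the $q$-th moment of the error is bounded on a stepsize interval of the form $[\theta_1\delta^4,\alpha_0]$ (Theorem 2).

Third, the left endpoint of this interval is necessary when the gradients are linear up to a bounded term. This case includes the ridge regression costs used in [1]. Small stepsizes then give almost sure growth at rate $\Theta(\alpha^{2/3})$ (Theorem 3), which is faster than the rate $\Theta(\alpha)$ at which the method converges on the averaged network. As $\delta\to0$, the critical stepsize is of order $\delta^4$ (Theorem 4). Both leading constants are exact when the average limiting Hessian is a multiple of the identity, in particular when $p=1$.

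None of this contradicts the fixed-network theorem of [1].

### B. Notation

Points of $\mathbb R^p$ and gradients are row vectors. The matrices $\mathbf x,\mathbf s,\nabla F(\mathbf x)\in\mathbb R^{n\times p}$ have rows $x_i$, $s_i$ and $\nabla f_i(x_i)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf e_i$ for the $i$-th unit column, and $\mathbf 1$ for the all-ones column.

### C. Organization

Section II states the problem. Section III introduces the random weights and explains the instability. Section IV contains the results, Section V works out an example, and Section VI concludes. Technical lemmas are proved in the Appendix.

## II. Problem Formulation

The network is a strongly connected directed graph with link set $\mathcal E$. Here $(j,i)\in\mathcal E$ means that agent $j\ne i$ can send to agent $i$. The nominal weights are a row-stochastic matrix $\mathbf R=[R_{ij}]$ and a column-stochastic matrix $\mathbf C=[C_{ij}]$. Both have positive diagonals, and their off-diagonal $(i,j)$ entries are positive exactly when $(j,i)\in\mathcal E$.

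Let $u,v$ be the positive vectors with $u^\top\mathbf R=u^\top$, $\mathbf Cv=v$ and $u^\top\mathbf 1=\mathbf 1^\top v=n$. Put

$$\vartheta:=u^\top v/n,\qquad \Pi:=\mathbf I-\mathbf 1u^\top/n .$$

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The functions $f_i$ have no common minimizer.

The last condition excludes only problems that each agent can solve alone. We denote the solution of (1) by $x^*$.

## III. R-Push-Pull with Random Weights

Fix $\eta,\gamma\in(0,1]$. For $(j,i)\in\mathcal E$ define

$$\mathbf R^{ij}:=\eta R_{ij}\,\mathbf e_i(\mathbf e_j-\mathbf e_i)^\top,\qquad \mathbf C^{ij}:=\gamma C_{ij}\,(\mathbf e_i-\mathbf e_j)\mathbf e_j^\top .$$

The mixing matrices of [1] are $\mathbf R_\eta=\mathbf I+\sum\mathbf R^{ij}$ and $\mathbf C_\gamma=\mathbf I+\sum\mathbf C^{ij}$, with sums over links.

At step $k$, the weights of link $(j,i)$ are multiplied by $1+\delta\beta_{ij,k}$, where $\delta\in(0,1]$. The diagonal entries compensate, so that stochasticity is preserved exactly:

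$$\mathbf R_k:=\mathbf R_\eta+\delta\tilde{\mathbf R}_k,\quad \tilde{\mathbf R}_k:=\sum\beta_{ij,k}\mathbf R^{ij},\qquad \mathbf C_k:=\mathbf C_\gamma+\delta\tilde{\mathbf C}_k,\quad \tilde{\mathbf C}_k:=\sum\beta_{ij,k}\mathbf C^{ij}.$$

From any deterministic initial state, R-Push-Pull with stepsize $\alpha>0$ iterates

$$\begin{aligned}\mathbf s_{k+1}&=\mathbf C_k\mathbf s_k+\gamma\boldsymbol\epsilon_k+\nabla F(\mathbf x_k),\\ \mathbf x_{k+1}&=\mathbf R_k\mathbf x_k+\eta\boldsymbol\xi_k-\alpha(\mathbf s_{k+1}-\mathbf s_k).\end{aligned}\tag{2}$$

**Assumption 2.** The vectors $\beta_k=(\beta_{ij,k})\in\mathbb R^{\mathcal E}$ are i.i.d. and bounded, with mean zero and nonsingular covariance. For $\delta=1$, the matrices $\mathbf R_k,\mathbf C_k$ are always nonnegative, have positive diagonals and induce strongly connected graphs. Their positive entries are bounded away from zero.

**Assumption 3.** The pairs $(\boldsymbol\epsilon_k,\boldsymbol\xi_k)$ are i.i.d., bounded, of mean zero, and independent of $\{\beta_k\}$. They may vanish identically.

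Assumption 2 holds, for example, for independent equiprobable values $\beta_{ij,k}=\pm\frac12$ when $\eta,\gamma\le\frac12$.

With $\delta=1$ it also covers arbitrarily rare link failures. Suppose that the graph stays strongly connected after the removal of any one link. At each step, with a fixed probability in $(0,1)$, let one uniformly chosen link fail and move its weights to the diagonal. Then take $\mathbf R_\eta,\mathbf C_\gamma$ to be the mean matrices.

Under Assumptions 1 and 2, noiseless Push-Pull converges linearly along every realization when its stepsize is small [5].

### A. Source of the Instability

Ignore the additive noise and let $\mathbf y_k:=\mathbf s_{k+1}-\mathbf s_k$. Then

$$\mathbf y_{k+1}=\mathbf C_{k+1}\mathbf y_k+\nabla F(\mathbf x_{k+1})-\nabla F(\mathbf x_k)+(\mathbf C_{k+1}-\mathbf C_k)\mathbf s_k .$$

The last term is absent from Push-Pull. It exposes the component of $\mathbf s_k$ along $v$, which has no effect on $\mathbf x_k$ when the network is fixed. Define

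$$c_k:=\frac\alpha n\mathbf 1^\top\mathbf s_k,\qquad m_k:=\frac1nu^\top(\mathbf x_k+\alpha\mathbf s_k)-x^* .$$

By (2), with the noise included,

$$m_{k+1}=m_k+\frac\delta nu^\top\tilde{\mathbf R}_k\mathbf x_k+\frac\eta nu^\top\boldsymbol\xi_k .\tag{3}$$

Thus $m_k$ is a martingale, whatever the costs are.

Fluctuations of $\mathbf C_k$ create disagreement of size $\delta\|c_k\|$ among the agents. Fluctuations of $\mathbf R_k$ turn this disagreement into increments of $m_k$ of size $\delta^2\|c_k\|$. The gradients then feed $m_k$ back into $c_k$. For a scalar quadratic of curvature $h$, this suggests

$$\mathrm dc=\alpha h(m-\vartheta c)\,\mathrm dt,\qquad \mathrm dm=\text{const}\cdot\delta^2c\,\mathrm dW,$$

where $W$ is a Brownian motion. The loop acts at rate $(\alpha^2\delta^4)^{1/3}$ and the damping at rate $\alpha$, so the loop should dominate when $\alpha\ll\delta^4$. Section IV makes this heuristic rigorous.

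## IV. Stability Analysis

We separate $(c_k,m_k)$ from the disagreement variables, which contract quickly. Since $\mathbf R_k\mathbf 1=\mathbf 1$, we may translate the problem and assume $x^*=0$ in all proofs.

### A. Preliminary Analysis

Extend $\{\beta_k\}$ to an i.i.d. sequence indexed by $\mathbb Z$. Let $\mathbb E_k$ denote expectation conditional on all weights and noises before step $k$. The letter $K$ and the symbol $O(\cdot)$ stand for bounds that do not depend on $k$, $\alpha$, $\delta$ or the state.

Suppose that the matrices $\mathbf a,\mathbf a_{ij}$ are known before step $k$, and that $\mathbf n$ is a linear function of $(\boldsymbol\epsilon_k,\boldsymbol\xi_k)$. Let $\sigma_\beta^2>0$ be the least eigenvalue of the covariance of $\beta_k$. Then

$$\mathbb E_k\Big\|\mathbf a+\sum\beta_{ij,k}\mathbf a_{ij}+\mathbf n\Big\|^2\ge\|\mathbf a\|^2+\sigma_\beta^2\sum\|\mathbf a_{ij}\|^2 .\tag{4}$$

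Define $z_k:=m_k-\vartheta c_k$ and

$$\Phi_k:=\begin{bmatrix}\alpha\mathbf s_k-vc_k\\ \Pi\mathbf x_k\end{bmatrix},\quad \mathbf A_k:=\begin{bmatrix}\mathbf C_k&0\\-\Pi(\mathbf C_k-\mathbf I)&\Pi\mathbf R_k\end{bmatrix},\quad b_k:=\begin{bmatrix}\tilde{\mathbf C}_kv\\-\Pi\tilde{\mathbf C}_kv\end{bmatrix},\quad \ell_k:=\Big[\,0\ \ \tfrac1nu^\top\tilde{\mathbf R}_k\Big].$$

The columns of $\Phi_k$ and $b_k$ lie in $\mathcal U:=\mathbf 1^\perp\times u^\perp$, and $\mathbf A_k$ maps $\mathcal U$ into itself. The triple $(c_k,m_k,\Phi_k)$ determines the state linearly, and

$$\mathbf x_k=\mathbf 1z_k+O(\|\Phi_k\|).$$

Substituting in (2) and (3), and using the Lipschitz condition, gives

$$m_{k+1}=m_k+\delta\ell_k\Phi_k+\tfrac\eta nu^\top\boldsymbol\xi_k,\tag{5}$$

$$c_{k+1}=c_k+\alpha\nabla f(z_k)+O(\alpha)\|\Phi_k\|+\tfrac{\alpha\gamma}n\mathbf 1^\top\boldsymbol\epsilon_k,\tag{6}$$

$$\Phi_{k+1}=\mathbf A_k\Phi_k+\delta b_kc_k+O(\alpha)(1+\|z_k\|+\|\Phi_k\|).\tag{7}$$

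The $O$-term in (6) is known before step $k$. The $O$-term in (7) is a fixed linear image of $\alpha(\nabla F(\mathbf x_k)+\gamma\boldsymbol\epsilon_k)$.

**Lemma 1.** Under Assumption 2, there is $\tau\in(0,1)$ with the following property. For every $\delta\in[0,1]$, some norm on matrices with columns in $\mathcal U$ satisfies

$$\|\Phi\|\le\|\Phi\|_*\le K\|\Phi\|,\qquad \|\mathbf A_k\Phi\|_*\le\tau\|\Phi\|_*$$

for every realization of $\beta_k$.

*Proof.* The matrix $\mathbf R_k$ is a convex combination of $\mathbf R_\eta$ and its own value at $\delta=1$. Its entries are therefore bounded below, uniformly in $\delta$, on the diagonal and on a strongly connected graph. Hence all entries of a product of $n-1$ such matrices are bounded below. The same holds for $\mathbf C_k$.

It follows that products of the $\mathbf C_k$ contract $\mathbf 1^\perp$ geometrically. Since $\Pi\mathbf R_k\Pi=\Pi\mathbf R_k$, products of the $\Pi\mathbf R_k$ also decay geometrically. By block triangularity, $\|\mathbf A_{t-1}\cdots\mathbf A_0\Phi\|\le K\tau^t\|\Phi\|$ for some $\tau<1$. Define $\|\Phi\|_*$ as the supremum of $\tau^{-t}\|\mathbf A_{t-1}\cdots\mathbf A_0\Phi\|$ over $t\ge0$ and all realizations. ∎

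By Lemma 1, the series

$$\psi_k:=b_{k-1}+\mathbf A_{k-1}b_{k-2}+\mathbf A_{k-1}\mathbf A_{k-2}b_{k-3}+\cdots$$

converges uniformly. It is a bounded stationary solution of $\psi_{k+1}=\mathbf A_k\psi_k+b_k$. Put

$$\zeta_k:=\ell_k\psi_k,\qquad d(\delta):=\mathbb E[\zeta_k^2].\tag{8}$$

The scalars $\zeta_k$ are bounded martingale differences. The number $d(\delta)$ depends only on the weights, and not on the costs or the stepsize.

**Lemma 2.** Under Assumption 2, $d$ is continuous and positive on $[0,1]$.

*Proof.* Continuity follows from uniform convergence. Suppose that $d(\delta)=0$, and write $\psi_k=(\psi_k^s,\psi_k^x)$.

By (4), almost surely $u^\top\mathbf R^{ij}\psi^x_k=0$ for every link. So $\psi^x_k$ has equal entries, and since $u^\top\psi_k^x=0$, it vanishes. The second block row of the recursion now reads

$$\Pi\big[(\mathbf C_\gamma-\mathbf I)\psi^s_k+\tilde{\mathbf C}_k(v+\delta\psi^s_k)\big]=0 .$$

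The bracket is a multiple of $\mathbf 1$ whose entries sum to zero, so it vanishes. By (4) again, $\mathbf C^{ij}(v+\delta\psi_k^s)=0$ for every link. Every agent has an outgoing link, so $v+\delta\psi^s_k=0$. This is impossible, because the entries of this vector sum to $n$. ∎

### B. Main Results

Throughout, let $S_k:=1+\|\mathbf x_k-\mathbf 1x^*\|+\|\mathbf s_k\|$.

**Theorem 1.** Suppose Assumptions 1–3 hold. For every $\alpha>0$, every $\delta\in(0,1]$ and every initial state,

$$\lim_{k\to\infty}\mathbb E\|\mathbf x_k-\mathbf 1x^*\|=\infty,\qquad \liminf_{k\to\infty}\frac1k\log\mathbb E\|\mathbf x_k-\mathbf 1x^*\|^2>0,$$

and $\sup_k\|\mathbf x_k-\mathbf 1x^*\|=\infty$ almost surely.

*Proof.* In this proof, $\gtrsim$ and $\lesssim$ hide positive constants that may depend on $\alpha$ and $\delta$, but not on $k$ or the state. Boundedness of the weights and noises gives $S_{k+1}\lesssim S_k$. We apply (4) four times.

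For $m_{k+1}-m_k$, the coefficient $\mathbf a_{ij}$ is a positive multiple of $x_{j,k}-x_{i,k}$. By connectivity,

$$\mathbb E_k\|m_{k+1}-m_k\|^2\gtrsim\|\Pi\mathbf x_k\|^2.\tag{9}$$

For $\Pi\mathbf x_{k+1}$, it is $\delta\Pi(\mathbf R^{ij}\Pi\mathbf x_k-\alpha\mathbf C^{ij}\mathbf s_k)$. Since $\|\Pi\mathbf C^{ij}\mathbf s_k\|\gtrsim\|s_{j,k}\|$ and every agent has an outgoing link,

$$\|\Pi\mathbf x_k\|^2+\mathbb E_k\|\Pi\mathbf x_{k+1}\|^2\gtrsim\|\mathbf s_k\|^2.\tag{10}$$

For $\mathbf s_{k+1}$, we have $\mathbf a=\mathbf C_\gamma\mathbf s_k+\nabla F(\mathbf x_k)$ and $\mathbf a_{ij}=\delta\mathbf C^{ij}\mathbf s_k$. Hence

$$\mathbb E_k\|\mathbf s_{k+1}\|^2\gtrsim\|\mathbf s_k\|^2+\|\nabla F(\mathbf x_k)\|^2.\tag{11}$$

For $\mathbf x_{k+1}$, row $j$ of $\mathbf a_{ij}$ equals $\delta\alpha\gamma C_{ij}s_{j,k}$. Hence

$$\mathbb E_k\|\mathbf x_{k+1}\|^2\gtrsim\|\mathbf s_k\|^2.\tag{12}$$

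The continuous function $\|\nabla F(\mathbf x)\|^2+\|\Pi\mathbf x\|^2$ never vanishes, because the costs have no common minimizer. By strong convexity it grows quadratically, so it is $\gtrsim1+\|\mathbf x\|^2$. We combine this with (11), then (10) at step $k+1$, and then (9). Martingale increments are orthogonal, so

$$S_k^2\lesssim\|\Pi\mathbf x_k\|^2+\mathbb E_k\|\mathbf s_{k+1}\|^2\lesssim\sum_{t=0}^2\mathbb E_k\|\Pi\mathbf x_{k+t}\|^2\lesssim\mathbb E_k\|m_{k+3}\|^2-\|m_k\|^2.\tag{13}$$

Also, (12) at step $k+1$, together with (11) and strong convexity, gives

$$\mathbb E_k(1+\|\mathbf x_{k+2}\|)^2\gtrsim S_k^2.\tag{14}$$

*Second moment.* Since $S_k^2\gtrsim1+\|m_k\|^2$, relation (13) shows that $1+\mathbb E\|m_k\|^2$ grows by at least a fixed factor greater than one every three steps. By (14), $\mathbb E\|\mathbf x_k\|^2$ grows exponentially.

*Sample paths.* The variable $\|m_{k+3}\|^2-\|m_k\|^2$ is always $\lesssim S_k^2$, and its conditional mean is $\gtrsim S_k^2$. Since $S_k\ge1$, it exceeds a fixed positive constant with conditional probability bounded away from zero.

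Repeating this event takes $\|m_k\|$ above any given level within a fixed time, with probability bounded below uniformly in the starting state. Thus $m_k$, and with it $S_k$, is almost surely unbounded. In the same way, (14) shows that $1+\|\mathbf x_{k+2}\|\gtrsim S_k$ with conditional probability bounded away from zero. The conditional Borel–Cantelli lemma, applied along even $k$, shows that $\mathbf x_k$ is almost surely unbounded.

*First moment.* A martingale bounded in $L^1$ converges almost surely. Hence the nondecreasing sequence $\mathbb E\|m_k\|$ tends to infinity. Finally, (14) and $S_{k+2}\lesssim S_k$ give $\mathbb E_k(1+\|\mathbf x_{k+2}\|)\gtrsim S_k\gtrsim\|m_k\|$. ∎

The next lemma shows that lower moments can contract. Let $J_k:=\|m_k\|+\|z_k\|+\|\Phi_k\|$.

**Lemma 3.** Suppose Assumptions 1–3 hold, and let $q\in(0,1)$. There are $\alpha_0,\theta_1>0$ and $\rho_q<1$ such that, whenever $\theta_1\delta^4\le\alpha\le\alpha_0$ and $J_0\ge\delta^{-3}$,

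$$\mathbb E[J_N^q]\le\rho_qJ_0^q,\qquad N:=\lfloor\delta^{-4}\rfloor .$$

*Proof.* See Appendix B. ∎

**Theorem 2.** Suppose Assumptions 1–3 hold, and let $q\in(0,1)$. There are $\alpha_0,\theta_1>0$, independent of $\delta$, such that for $\theta_1\delta^4\le\alpha\le\alpha_0$ and every initial state,

$$\sup_k\mathbb E\|\mathbf x_k-\mathbf 1x^*\|^q<\infty .$$

*Proof.* Fix such $\alpha$ and $\delta$. If $J_k<\delta^{-3}$, then $J_{k+N}$ is bounded by a constant. By Lemma 3 and the Markov property, $\mathbb E[J_{k+N}^q]\le\rho_q\mathbb E[J_k^q]+\text{const}$ for all $k$. Thus $\mathbb E[J_k^q]$ is bounded, and $\|\mathbf x_k\|\le KJ_k$. ∎

To determine what happens below this interval, we impose one more condition.

**Assumption 4.** There are symmetric matrices $H_i$ with $\sup_x\|\nabla f_i(x)-xH_i\|<\infty$.

Ridge regression and $\ell_2$-regularized logistic regression both satisfy Assumption 4. Let $h_{\min},h_{\max}\in[\mu,L]$ be the extreme eigenvalues of $H:=\frac1n\sum_iH_i$. For $\kappa\ge0$ define

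$$\Lambda(\kappa):=-\frac\kappa2+\frac12\cdot\frac{\int_0^\infty t^{1/2}e^{\kappa^2t/2-t^3/6}\,\mathrm dt}{\int_0^\infty t^{-1/2}e^{\kappa^2t/2-t^3/6}\,\mathrm dt}.\tag{15}$$

In particular,

$$\Lambda(0)=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}\approx0.2893 .$$

By Lemma 7 in Appendix A, $\Lambda$ has a single zero $\kappa_*$, and it is positive before this zero and negative after it. Numerically, $\kappa_*^3\approx0.2823$ [15].

**Definition 1.** The method *diverges at a rate in* $[a,b]$, where $0<a\le b$, if the following holds from every initial state. Almost surely, the lower and upper limits of both

$$\frac1k\log S_k\qquad\text{and}\qquad\frac1k\log\max_{l\le k}\|\mathbf x_l-\mathbf 1x^*\|$$

lie in $[a,b]$.

Introduce the scales

$$\nu:=(\alpha^2\delta^4)^{1/3},\qquad r:=(\alpha/\delta^4)^{1/3},\qquad V_k:=\big(\|c_k\|^2+r^2\|m_k\|^2+\nu^{-4}\big)^{1/2}.$$

Call a sequence of pairs $(\alpha,\delta)$ *regular* if $\alpha\to0$, $\delta\to\delta_*\in[0,1]$ and $r\to r_*<\infty$. For such a sequence put $d_*:=d(\delta_*)$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum, over the eigenvalues $h$ of $H$, of

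$$\lambda(h):=(d_*h^2)^{1/3}\,\Lambda\big(r_*\vartheta\,(h/d_*)^{1/3}\big).\tag{16}$$

**Lemma 4.** Suppose Assumptions 1–4 hold, and let $\varepsilon>0$. For every sufficiently late term of a regular sequence, there is an integer $N\ge1$ with the following property. From any initial state there is a deterministic time $k_0$ such that, for $k\ge k_0$:

1. The ratios $V_k/S_k$ and $V_{k+1}/V_k$ lie between positive constants, which may depend on $\alpha$ and $\delta$.
2. Whenever $V_k\ge\nu^{-3}$,
$$(\lambda_--\varepsilon)\nu N\le\mathbb E_k\log(V_{k+N}/V_k)\le(\lambda_++\varepsilon)\nu N .$$

*Proof.* See Appendix C. ∎

**Lemma 5.** Suppose Assumptions 1–4 hold, and consider a regular sequence.

1. If $0<\varepsilon<\lambda_-$, then for all late terms the method diverges at a rate in $[(\lambda_--\varepsilon)\nu,(\lambda_++\varepsilon)\nu]$.
2. If $\lambda_+<0$, then for each late term there is $q>0$ such that $\sup_k\mathbb E[S_k^q]<\infty$ from every initial state.

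*Proof.* By Lemma 4, the process $U_j:=\log(\nu^3V_{k_0+jN})$ has bounded increments.

In the first case, its conditional drift is bounded below by a positive constant when $U_j\ge0$. For small $q>0$, the process $e^{-qU_j}$ is therefore a supermartingale until $U_j$ becomes negative. Starting from a level at least $B>0$, this happens with probability at most $e^{-qB}$. By Theorem 1, every level is reached almost surely. Letting $B\to\infty$ shows that almost surely $U_j\ge0$ for all large $j$.

The strong law for bounded martingale differences now gives the stated rates for $V_k$, and hence for $S_k$. Products of column-stochastic matrices are bounded, so (2) yields

$$S_k\le\text{const}\cdot(k+1)\Big(1+\max_{l\le k}\|\mathbf x_l\|\Big).$$

Together with $\|\mathbf x_l\|\le S_l$, this transfers the rates to $\max_{l\le k}\|\mathbf x_l\|$.

In the second case, apply Lemma 4 with $\varepsilon<-\lambda_+$. The drift is then bounded above by a negative constant when $U_j\ge0$. For small $q>0$ we obtain $\mathbb E[e^{qU_{j+1}}]\le\rho\,\mathbb E[e^{qU_j}]+\text{const}$ with $\rho<1$. Part 1 of Lemma 4 finishes the proof. ∎

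**Theorem 3.** Suppose Assumptions 1–4 hold. Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1)$, and let $D:=\delta^4d(\delta)>0$. For every sufficiently small $\alpha>0$, R-Push-Pull diverges at a rate in

$$\Big[(1-\varepsilon)\Lambda(0)\,(Dh_{\min}^2)^{1/3}\alpha^{2/3},\ \ (1+\varepsilon)\Lambda(0)\,(Dh_{\max}^2)^{1/3}\alpha^{2/3}\Big].$$

*Proof.* With $\delta$ fixed, every sequence $\alpha\to0$ is regular with $r_*=0$. Then (16) gives $\nu\lambda(h)=\Lambda(0)(Dh^2)^{1/3}\alpha^{2/3}$. Apply part 1 of Lemma 5. ∎

**Theorem 4.** Suppose Assumptions 1–4 hold, and define

$$\theta_c(h):=\frac{\kappa_*^3\,d(0)}{\vartheta^3h}.$$

1. Let $\theta<\theta_c(h_{\max})$. For all sufficiently small $\delta$ and all $0<\alpha\le\theta\delta^4$, R-Push-Pull diverges at a positive rate in the sense of Definition 1.
2. Let $\theta>\theta_c(h_{\min})$. There is $\alpha_0>0$ such that, for all sufficiently small $\delta$ and all $\theta\delta^4\le\alpha\le\alpha_0$, we have $\sup_k\mathbb E\|\mathbf x_k-\mathbf 1x^*\|^q<\infty$ for some $q>0$. In particular, the error is bounded in probability.

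*Proof.* Suppose that part 1 fails along a sequence with $\delta\to0$. Some subsequence is regular, with $\delta_*=0$ and $r_*^3\le\theta$. The argument of $\Lambda$ in (16) is then below $\kappa_*$ for every eigenvalue. Thus $\lambda_->0$, which contradicts Lemma 5.

For part 2, take $\alpha_0$ and $\theta_1$ from Theorem 2 with $q=\frac12$. Any counterexample must satisfy $\theta\le\alpha/\delta^4\le\theta_1$. A sequence of counterexamples with $\delta\to0$ would thus have a regular subsequence with $r_*^3\ge\theta$. Then $\lambda_+<0$, which again contradicts Lemma 5. ∎

When $H=h\mathbf I$, the two parts meet. Among small stepsizes, the boundary between almost sure divergence and boundedness in probability is then $\alpha=(\theta_c(h)+o(1))\delta^4$.

## V. An Explicit Example

Take $n=2$, $p=1$, $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$, with no additive noise. Let $\eta=\gamma=1$ and $\mathbf R=\mathbf C=\frac12\mathbf 1\mathbf 1^\top$. Let $\beta_{12,k}$ and $\beta_{21,k}$ be independent and uniform on $\{\pm\frac12\}$. Each link then has weight $\frac12\pm\frac\delta4$, and $\vartheta=h=1$.

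The variables $\beta^\pm_k:=(\beta_{12,k}\pm\beta_{21,k})/2$ are uncorrelated and have variance $1/8$. Writing $\psi_k=(a_k,-a_k,g_k,-g_k)^\top$, we find

$$a_{k+1}=-\delta\beta_k^+a_k+\beta_k^-,\qquad g_{k+1}=a_k+\delta\beta^+_k(a_k-g_k)-\beta_k^-,\qquad\zeta_k=-\beta^-_kg_k .$$

The stationary second moments are

$$\mathbb E[a_k^2]=\frac1{8-\delta^2},\qquad\mathbb E[a_kg_k]=-\frac8{(8-\delta^2)^2},\qquad\mathbb E[g_k^2]=\frac{128}{(8-\delta^2)^3}.$$

Hence $d(\delta)=16/(8-\delta^2)^3$.

For $\delta=1$, Theorem 3 gives almost sure divergence at a rate asymptotic to $\Lambda(0)(16/343)^{1/3}\alpha^{2/3}\approx0.104\,\alpha^{2/3}$ as $\alpha\to0$. As $\delta\to0$, the critical stepsize is asymptotic to $\kappa_*^3\delta^4/32\approx0.0088\,\delta^4$.

For weak fluctuations, almost sure divergence thus requires a very small stepsize. Just above the threshold the error is bounded in probability, yet by Theorem 1 its mean still tends to infinity.

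## VI. Conclusions

Cumulative gradient tracking protects Push-Pull against additive noise, but it introduces a martingale that random weights amplify. Under nondegenerate i.i.d. fluctuations, and for costs without a common minimizer, no constant tuning of R-Push-Pull keeps the expected error bounded. For weak fluctuations, any lower moment can be kept bounded. When the gradients are linear up to a bounded term, this requires a stepsize at least of order $\delta^4$.

We have not determined the exact threshold when $H$ has distinct eigenvalues, nor whether almost sure divergence holds without Assumption 4. Our results do not cover the decaying-gain methods of [6]–[8].

## Appendix

### A. Supporting Lemmas

**Lemma 6.** Suppose Assumption 2 holds. Fix $T>0$ and a matrix $\mathbf Q$. Consider a sequence along which $\omega\downarrow0$, $\delta\to\delta_*$ and $\mathbf P\to\mathbf P_*$. Let adapted row vectors $w_k$ satisfy

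$$w_{k+1}=w_k+\omega\,w_k\mathbf P+\sqrt\omega\,\zeta_k\,w_k\mathbf Q+\Delta_k .$$

Assume that $w_0\to w(0)$ deterministically and that $\max_{k\le T/\omega}\|\sum_{l<k}\Delta_l\|\to0$ in probability. Then $w_{\lfloor T/\omega\rfloor}$ converges in law to $w(T)$, where

$$\mathrm dw=w\mathbf P_*\,\mathrm dt+\sqrt{d(\delta_*)}\,w\mathbf Q\,\mathrm dW$$

in the Itô sense and $W$ is a scalar Brownian motion.

*Proof.* The vector $\psi_k$ is within $K\tau^t$ of a function of $\beta_{k-t},\dots,\beta_{k-1}$. The bounded stationary sequence $\mathbb E_k[\zeta_k^2]$ therefore has geometrically decaying covariances, uniformly in $\delta$. Hence $\omega\sum_{k<t/\omega}\mathbb E_k[\zeta_k^2]\to d(\delta_*)t$ in $L^2$. By the martingale functional central limit theorem [16, Theorem 7.1.4], $\sqrt\omega\sum_{k<\lfloor t/\omega\rfloor}\zeta_k$ converges in law to $\sqrt{d(\delta_*)}\,W(t)$.

We now use the following special case of [17, Theorem 5.4]. Consider linear stochastic equations with convergent coefficients, driven by the clock $\omega\lfloor t/\omega\rfloor$ and by martingales with uniformly bounded second moments on $[0,T]$. If the drivers and an adapted additive term converge jointly in law, then the solutions converge in law to the solution of the limiting equation. Here the additive term is $w_0+\sum_{l<k}\Delta_l$, which tends to the constant $w(0)$. ∎

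**Lemma 7** (adapted from [14], [15]). Let $\kappa\ge0$, and let $w=(c,y)\in\mathbb R^2$ solve

$$\mathrm dc=(y-\kappa c)\,\mathrm dt,\qquad\mathrm dy=c\,\mathrm dW .$$

Then $T^{-1}\log\|w(T)\|\to\Lambda(\kappa)$ in $L^1$ as $T\to\infty$, uniformly over $\|w(0)\|=1$. Moreover, there is $\kappa_*>0$ such that $\Lambda>0$ on $[0,\kappa_*)$ and $\Lambda<0$ on $(\kappa_*,\infty)$.

*Proof.* The system is the oscillator $\ddot c+\kappa\dot c=c\dot W$. By Itô's formula, $\log\|w(T)\|$ is the time integral of a continuous function of the direction of $w$, plus a martingale with quadratic variation $O(T)$.

We use the known fact that the direction process on the projective line has a unique invariant law, and that the mean of this function under that law is (15). See [14], and [15] for this form of the formula. For a Feller process on a compact space, every limit of occupation measures is invariant. The time averages therefore converge in probability along any sequence of initial directions. They are bounded, which gives the first claim.

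The second claim appears in [15], and we include a short proof. Clearly $\Lambda(0)>0$. For $\kappa>0$, rescaling $t$ shows that $\Lambda(\kappa)$ has the sign of $G(\kappa^3)$, where

$$G(a):=\int_0^\infty(t-1)t^{-1/2}e^{-a(t^3/6-t/2)}\,\mathrm dt .$$

Substitute $y=t^3/6-t/2$ separately on $(0,1)$ and on $(1,\infty)$. Then

$$(t-1)t^{-1/2}\,\mathrm dt=\frac{2\,\mathrm dy}{(t+1)\sqrt t},$$

and the factor multiplying $\mathrm dy$ decreases in $t$. Hence $G(a)=\int_{-1/3}^\infty g(y)e^{-ay}\,\mathrm dy$ with $g<0$ on $(-1/3,0)$ and $g>0$ on $(0,\infty)$. It follows that $G$ is strictly decreasing, with $G(0+)=+\infty$ and $G(\infty)=-\infty$. ∎

### B. Proof of Lemma 3

Let $\sigma^2:=d(0)/\vartheta^2>0$. Consider any sequence with $\alpha\to0$ and $\delta^4/\alpha\to0$, and any initial states with $J_0\ge\delta^{-3}$. It suffices to show that

$$\limsup\ \mathbb E[(J_N/J_0)^q]\le e^{-q(1-q)\sigma^2/2}.\tag{17}$$

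The lemma then follows by contradiction, with $\rho_q=e^{-q(1-q)\sigma^2/4}$. Passing to a subsequence, we may assume that $m_0/J_0\to m(0)$, where $\|m(0)\|\le1$.

*Second moments.* Let $M_k$, $Z_k$ and $P_k$ be the expectations of $\|m_k\|^2$, $\|z_k\|^2$ and $\|\Phi_k\|_*^2$, each divided by $J_0^2$. For small $\alpha$ we have $\|z-\alpha\vartheta\nabla f(z)\|\le(1-\alpha\vartheta\mu)\|z\|$. We use this bound and $c_k=(m_k-z_k)/\vartheta$ in (5)–(7). Orthogonality of the zero-mean terms and Young's inequality give

$$\begin{aligned}M_{k+1}&\le M_k+K\delta^2P_k+K\delta^6,\\ Z_{k+1}&\le(1-\alpha\vartheta\mu)Z_k+K(\alpha+\delta^2)P_k+K\delta^6,\\ P_{k+1}&\le\tau P_k+K\delta^2M_k+K(\alpha^2+\delta^2)Z_k+K\delta^6 .\end{aligned}\tag{18}$$

Put $\varrho:=1-\alpha\vartheta\mu/2$ and $Y_k:=Z_k+\frac{2K}{1-\tau}(\alpha+\delta^2)P_k$. Since $(\alpha+\delta^2)(\alpha^2+\delta^2)=o(\alpha)$, late terms of the sequence satisfy

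$$Y_{k+1}\le\varrho Y_k+O\big((\alpha+\delta^2)\delta^2\big)(1+M_k).$$

The sequence $M_k$ is nondecreasing, because $m_k$ is a martingale. Iterating the last inequality, and then the third line of (18), gives

$$\begin{aligned}Z_k&\le K\varrho^k+K(\delta^2+\delta^4/\alpha)(1+M_k),\\ P_k&\le K\tau^k+K(\alpha^2+\delta^2)\varrho^k+K\delta^2(1+M_k).\end{aligned}$$

For $k\le N$, the first line of (18) now yields $M_k\le K+K\delta^4\sum_{l<k}M_l$. By Gronwall's inequality, $M_k\le K$ on this range. Since $\alpha N\to\infty$, we conclude that

$$Z_N+P_N\to0,\qquad\delta^2\sum_{k<N}P_k\le K,\qquad\delta^2(\alpha^2+\delta^2)\sum_{k<N}Z_k\to0 .\tag{19}$$

*The limit.* Let $\Psi_k:=\Phi_k-\delta\psi_km_k/\vartheta$. By (7),

$$\Psi_{k+1}=\mathbf A_k\Psi_k-\frac\delta\vartheta b_kz_k-\frac\delta\vartheta\psi_{k+1}(m_{k+1}-m_k)+O(\alpha)(1+\|z_k\|+\|\Phi_k\|).$$

Lemma 1, (5) and (19) imply

$$\frac{\delta^2}{J_0^2}\sum_{k<N}\mathbb E\|\Psi_k\|^2\le K\delta^2\Big(1+(\alpha^2+\delta^2)\sum_{k<N}Z_k+(\alpha^2+\delta^4)\sum_{k<N}P_k\Big)\to0 .$$

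Now (5) reads

$$m_{k+1}=m_k+\frac{\delta^2}\vartheta\zeta_km_k+\Big(\delta\ell_k\Psi_k+\frac\eta nu^\top\boldsymbol\xi_k\Big).$$

The terms in parentheses are martingale differences whose total variance over $k<N$ is $o(J_0^2)$. By Doob's inequality, Lemma 6 applies with $\omega=\delta^4$ and $T=1$. Thus $m_N/J_0$ converges in law to $m(0)e^{\sigma W(1)-\sigma^2/2}$.

The $q$-th moment of the norm of this limit is $\|m(0)\|^qe^{-q(1-q)\sigma^2/2}$. Since $M_N\le K$ and $Z_N+P_N\to0$, relation (17) follows. ∎

### C. Proof of Lemma 4

Constants here may depend on a bound for $r$. We use the identities

$$\alpha=r\nu,\qquad r\delta^2=\sqrt\nu,\qquad \nu/\delta=\alpha^{2/3}\delta^{1/3},\qquad r\delta=r^{1/2}\nu^{1/4}\to0 .$$

Put $\phi_k:=\Phi_k/\delta$, $\hat m_k:=rm_k$ and $w_k:=(c_k,\hat m_k)$, so that $V_k^2=\|w_k\|^2+\nu^{-4}$. Note that $\alpha z_k=\nu(\hat m_k-r\vartheta c_k)$. Under Assumption 4, relations (5)–(7) become

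$$\begin{aligned}\hat m_{k+1}&=\hat m_k+\sqrt\nu\,\ell_k\phi_k+\tfrac{r\eta}nu^\top\boldsymbol\xi_k,\\ c_{k+1}&=c_k+\nu(\hat m_k-r\vartheta c_k)H+O(\nu)(1+r\delta\|\phi_k\|),\\ \phi_{k+1}&=\mathbf A_k\phi_k+b_kc_k+O(\alpha^{2/3})(V_k+\|\phi_k\|).\end{aligned}\tag{20}$$

*An absorbing region.* Let $\tau_1:=(1+\tau)/2$ and $\tau_2:=(1+\tau_1)/2$. For small $\alpha$ and some constant $K_0$, (20) gives

$$\|\phi_{k+1}\|_*\le\tau_1\|\phi_k\|_*+K_0V_k,\qquad|V_{k+1}-V_k|\le K\sqrt\nu\,(V_k+\|\phi_k\|_*).$$

Set $K_1:=2K_0/(1-\tau_1)$, and let $\mathcal K$ be the set of states with $\|\phi\|_*\le K_1V$.

Inside $\mathcal K$, we have $\|\phi_{k+1}\|_*\le\tau_2K_1V_k\le K_1V_{k+1}$ when $\nu$ is small, so $\mathcal K$ is invariant. Outside $\mathcal K$, we have $\|\phi_{k+1}\|_*\le\tau_2\|\phi_k\|_*$. Since $V_k\ge1$, the state enters $\mathcal K$ by a deterministic time $k_0$. This proves part 1, because $(w_k,\phi_k)$ and $(\mathbf x_k,\mathbf s_k)$ determine each other linearly.

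*Moments over one block.* By the Markov property, for part 2 we may start at time zero from a state in $\mathcal K$ with $V_0\ge\nu^{-3}$. Fix $T>0$ and put $N:=\lfloor T/\nu\rfloor$. Inside $\mathcal K$,

$$\|w_{k+1}-w_k\|\le K\sqrt\nu\,V_k,\qquad\|\mathbb E_k[w_{k+1}-w_k]\|\le K\nu V_k .$$

A second-order Taylor expansion gives $\mathbb E_k[V_{k+1}^{\pm2}]\le(1+K\nu)V_k^{\pm2}$. Hence

$$\mathbb E[(V_k/V_0)^{\pm2}]\le e^{KT},\qquad k\le N .\tag{21}$$

In particular, the variables $\log(V_N/V_0)$ are uniformly integrable.

*The limit.* Let $\Psi_k:=\phi_k-\psi_kc_k$. We have $\|\Psi_0\|\le KV_0$ and $\|c_{k+1}-c_k\|\le K\nu V_k$, so (20) gives

$$\Psi_{k+1}=\mathbf A_k\Psi_k+O(\alpha^{2/3})V_k .$$

By Lemma 1 and (21), $\mathbb E\|\Psi_k\|^2\le K_T(\tau^{2k}+\alpha^{4/3})V_0^2$ for $k\le N$, where $K_T$ depends on $T$.

Write $\ell_k\phi_k=\zeta_kc_k+\ell_k\Psi_k$ in (20) and divide by $V_0$. There are two remainders.

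- In the equation for $\hat m$, the remainders are martingale differences with total variance at most $K_T(\nu+\alpha^{4/3})$.
- In the equation for $c$, the norms of the remainders have expected sum at most $K_T(\nu^3+r\delta)$.

Both bounds tend to zero. Take any subsequence along which $w_0/V_0$ converges. Its limit is a unit vector, because $V_0\ge\nu^{-3}$. Lemma 6 with $\omega=\nu$, together with (21), gives

$$\mathbb E\log(V_N/V_0)\to\mathbb E\log\|w(T)\|,\tag{22}$$

where $w=(c,\hat m)$ starts from that unit vector and solves

$$\mathrm dc=(\hat m-r_*\vartheta c)H\,\mathrm dt,\qquad\mathrm d\hat m=\sqrt{d_*}\,c\,\mathrm dW .$$

*Choice of $T$.* In an orthonormal eigenbasis of $H$, this system splits into $p$ planar systems. For the eigenvalue $h$, multiply time by $a:=(d_*h^2)^{1/3}$ and put $y:=h\hat m/a$. This gives the system of Lemma 7 with $\kappa=r_*\vartheta h/a$. Its exponent in the original time is therefore $\lambda(h)$ from (16).

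At least one planar component of a unit vector has norm at least $p^{-1/2}$. Also, $\|w(T)\|$ is at most the largest growth factor among the nonzero components. By the uniform $L^1$ convergence in Lemma 7, we can therefore choose $T$ such that

$$(\lambda_--\varepsilon/2)T\le\mathbb E\log\|w(T)\|\le(\lambda_++\varepsilon/2)T$$

for every unit initial vector.

If part 2 failed for infinitely many terms with this $T$, we could extract a subsequence of offending states along which $w_0/V_0$ converges. Since $\nu N\to T$, this would contradict (22). ∎
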